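\documentclass[aps,groupedaddress,floatfix]{revtex4}
\usepackage{amssymb}
\usepackage{amsmath}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{pf}{\par\noindent{\it Proof.}\ }{\hfill$\square$\par\medskip}
\begin{document}

\title{Endpoint of one-dimensional directed polymers with free boundary conditions:\\
determinantal bounds at finite time and convergence in total variation}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For the continuum directed polymer of length $t$ in a white noise potential, with one end fixed and the other free, the disorder-averaged law $p_t$ of the endpoint is compared with a probability density $q_t$ given explicitly by a Fredholm determinant and its resolvent. It is proved that $\frac12 q_t(A)\le p_t(A)\le q_t(A)\,[3-\ln q_t(A)]$ for every $t>0$ and every Borel set $A$. For $t\ge2$, the total variation distance from $p_t$ to $q_t$, and to the rescaled law of the maximizer of the Airy$_2$ process minus a parabola, is $O(t^{-2/3}\ln t)$. The same determinant bounds the Laplace transform of the partition function from both sides at all times. The rate follows from a cubic identity for the integral of a matrix Brownian motion.
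\end{abstract}

\maketitle

\section{Introduction}

A one-dimensional directed polymer is an elastic line $\phi(\tau)$, $0\le\tau\le t$, with the energy
\begin{equation}
H[\phi,V]=\int_0^t d\tau\,\Bigl\{\frac12\bigl[\partial_\tau\phi\bigr]^2+V[\phi(\tau),\tau]\Bigr\},
\end{equation}
where $V$ is a Gaussian white noise \cite{HHZ,Kardar}. A rescaling sets the temperature and the strength of the noise equal to one. The partition function $Z(x)$ of the lines going from $0$ to $x$ is then defined as the value at time $t$ of the It\^o solution of $\partial_tZ=\frac12\partial_x^2Z-VZ$ started from $\delta(x)$ \cite{AKQ}. It is positive and continuous, and its mean is $g_t(x)=(2\pi t)^{-1/2}e^{-x^2/2t}$. When the second end is free, the partition function and the disorder-averaged law of the endpoint are
\begin{equation}
\label{Zp}
Z=\int_{-\infty}^{+\infty}Z(x)\,dx,\qquad p_t(A)=\E\Bigl[\frac1Z\int_AZ(x)\,dx\Bigr].
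\end{equation}

The replica Bethe ansatz led Calabrese and Le Doussal \cite{CLD} to a Fredholm Pfaffian for the law of $Z$, with the GOE Tracy-Widom distribution $F_1$ as its limit. Rigorous formulas for related discrete models are given in \cite{OQR,BZ}. Dotsenko \cite{Dot} reached $F_1$ more directly. He split $Z$ into the contributions of two half-lines, argued that certain factors coupling different clusters of replicas tend to one as $t\to\infty$, and obtained the determinant with the kernel $\Ai(\omega+\omega'-f)$. A similar decoupling is assumed in \cite{PS}.

The paper \cite{Dot} closes by asking for the distribution of the endpoint. At $t=\infty$ the answer is known. Let ${\cal T}$ be the point where the Airy$_2$ process minus $y^2$ is maximal. Its law was computed in \cite{MFQR,Schehr} and recovered with replicas in \cite{DotEnd,BL}. Das and Zhu \cite{DZ}, building on \cite{QS,Virag}, proved that the endpoint divided by $2^{1/3}t^{2/3}$ converges weakly to ${\cal T}$. To our knowledge, no rate for this convergence has been published, nor any explicit expression which controls $p_t$ at all times and positions. Both are obtained here.

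Let ${\rm K}_\nu$ be the Macdonald function, and put
\begin{equation}
\label{psi}
\psi_z(r)=\frac{2\,{\rm K}_{2z}(2e^{r/2})}{\Gamma(2z)},\qquad R(z)=\frac{\Gamma(1-2z)}{\Gamma(1+2z)},
\end{equation}
\begin{equation}
\label{BPsi}
B(\omega)=\int\frac{dz}{2\pi i}\,R(z)\,e^{tz^3/3-z\omega},\qquad
\Psi_{x,r}(\omega)=\int\frac{dz}{2\pi i}\,\psi_z(r)\,e^{tz^3/6+xz^2/2-z\omega}.
\end{equation}
Both integrals run upwards along vertical lines, with $0<\re z<1/2$ in the first and $\re z>\max(0,-x/t)$ in the second. Let $\hat B_m$ be the operator on $L^2(m,\infty)$ with the kernel $B(\omega+\omega')$. It is of trace class, being an absolutely convergent integral of rank one operators. Define
\begin{equation}
\label{Dj}
D(m)=\det(1-\hat B_m),\qquad
j_t(x,m)=\frac{D(m)}{2}\int_{-\infty}^{+\infty}dr\,e^r\,
\bigl\langle\Psi_{x,r},(1-\hat B_m)^{-1}\Psi_{-x,r}\bigr\rangle_{L^2(m,\infty)},
\end{equation}
\begin{equation}
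\label{q}
q_t(x)=\int_{-\infty}^{+\infty}dm\,j_t(x,m),\qquad q_t(A)=\int_Aq_t(x)\,dx .
\end{equation}
We also use the function $\chi(v)=v\,(3-\ln v)$, $\chi(0)=0$, which is increasing and concave on $[0,1]$.

\begin{theorem}
\label{T1}
(i) For every $t>0$ one has $D(m)>0$, the integrand in eq.~(\ref{Dj}) is nonnegative, and $q_t$ is a probability density. For every Borel set $A\subset\R$,
\begin{equation}
\label{main1}
\tfrac12\,q_t(A)\;\le\;p_t(A)\;\le\;\chi\bigl(q_t(A)\bigr).
\end{equation}
(ii) There is an absolute constant $C$ such that for every $t\ge2$ and every Borel set $A$,
\begin{equation}
\label{main2}
\bigl|p_t(A)-q_t(A)\bigr|\le C\,\frac{\ln t}{t^{2/3}},\qquad
\bigl|p_t(A)-\Prob\bigl(2^{1/3}t^{2/3}\,{\cal T}\in A\bigr)\bigr|\le C\,\frac{\ln t}{t^{2/3}} .
\end{equation}
\end{theorem}

\begin{theorem}
\label{T2}
Let $u=\frac12e^{t/24-m}$. For every $t>0$ and every real $m$,
\begin{equation}
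\label{main3}
D(m)\;\le\;\E\,e^{-uZ}\;\le\;\int_0^\infty ds\,e^{-s}\,D(m-\ln s).
\end{equation}
For $t\ge2$ the upper bound exceeds $\E\,e^{-uZ}$ by at most $Ct^{-2/3}$, uniformly in $m$.
\end{theorem}

The bounds (\ref{main1}) cover the diffusive regime, the scale $t^{2/3}$ and arbitrarily remote tails with the same constants. In (\ref{main2}) the set $A$ may oscillate on any scale, and the error is smaller than $t^{-1/3}$, the ratio of the temperature to the free energy fluctuations. If $R$ is replaced by $1$, then $D$ becomes the GOE determinant of \cite{Dot}. So Theorem \ref{T2} gives a determinant of that form a meaning at finite time. We stress that $q_t$ is not an exact formula for $p_t$, and that the rate in (\ref{main2}) is not claimed to be optimal.

The proofs use no replicas. In Section II the function $Z(x)$ is approximated by a Gaussian quadratic form of a random matrix whose eigenvalues are free fermions. At a single point $x$ such a relation is the identity of Borodin and Gorin \cite{BG}, see also \cite{GS}. The auxiliary matrix model used here combines Brownian motion on triangular groups, as studied by Bougerol and Jeulin \cite{BJ}, with the O'Connell-Yor polymer \cite{OY}; matrix-valued polymers appear in \cite{OC,KLD}. In Section III we show that replacing the quadratic form by the trace gives exactly $D$ and $q_t$. Section IV contains the key identity, eq.~(\ref{cubic}), which bounds the error of this replacement by another free fermion average. The limit $t\to\infty$ is taken in Section V, and Section VI summarizes the argument.

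\section{Mapping to noncolliding Brownian motions}

\subsection{The Airy line ensemble}

Let ${\cal P}_1(y)>{\cal P}_2(y)>\dots$ be the stationary Airy line ensemble minus $y^2$ \cite{PrSp,CH}, so that ${\cal T}$ is the maximizer of ${\cal P}_1$. With $T=(t/2)^{1/3}$, put
\begin{equation}
\label{ak}
a_k(x)=T\,{\cal P}_k\Bigl(\frac{x}{2T^2}\Bigr)-\frac t{24},\qquad
S(x)=\sum_ke^{a_k(x)},\qquad S=\int S(x)\,dx,\qquad I=\int\sum_ke^{2a_k(x)}\,dx .
\end{equation}
The points $(x,a_k(x))$ are determinantal. In these variables the extended Airy kernel is
\begin{equation}
\label{Kext}
{\cal K}(x,r;x',r')=-{\bf 1}_{x>x'}\,g_{x-x'}(r-r')+\int\frac{dz}{2\pi i}\int\frac{dw}{2\pi i}\,
\frac{e^{tz^3/6+xz^2/2-(r+t/24)z}}{e^{tw^3/6+x'w^2/2-(r'+t/24)w}}\,\frac1{z-w}.
\end{equation}
The $z$ contour consists of the rays $\arg z=\pm\pi/3$, $|z|\ge6$, joined by the arc through $6$. The $w$ contour consists of the rays $\arg w=\pm4\pi/5$, $|w|\ge6$, joined by the arc through $-6$. Both are oriented upwards. By \cite[Theorem 2.2]{BG} and stationarity, $\E S(x)=g_t(x)$. Likewise $\E\sum_ke^{2a_k(x)}$ is a finite multiple of $e^{-x^2/t}$, so $\E I<\infty$.

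Dyson's Brownian motion with drifts $\nu_1,\dots,\nu_N$ is the process of the eigenvalues $\Lambda_k(s)$ of $H(s)+s\,{\rm diag}(\nu)$, where $H$ is a Hermitian Brownian motion started at zero, with $dH_{ij}\,dH_{kl}=\delta_{il}\delta_{jk}\,ds$. It is determinantal (see e.g.\ \cite{FF}), with the kernel
\begin{equation}
\label{KN}
-{\bf 1}_{s>s'}\,g_{s-s'}(r-r')+\int\frac{dz}{2\pi i}\oint\frac{dw}{2\pi i}\,
\frac{e^{sz^2/2-rz}}{e^{s'w^2/2-r'w}}\,\prod_{j=1}^N\frac{z-\nu_j}{w-\nu_j}\;\frac1{z-w}.
\end{equation}
Here $w$ encircles the drifts and $z$ runs along a vertical line to the right of $w$.

\begin{lemma}
\label{edge}
For each $n$ take finitely many drifts $-b_j<0$, such that $b=\min_jb_j\to\infty$ and $\sum_jb_j^{-3}\to t/2$ as $n\to\infty$. Put $s_n=\sum_jb_j^{-2}$, $r_n=\sum_jb_j^{-1}$ and
\begin{equation}
\label{akn}
a_k^{(n)}(x)=\Lambda_k(s_n+x)-r_n-t/24 .
\end{equation}
The kernel ${\cal K}_n$ of these points satisfies ${\cal K}_n-{\cal K}\to0$ locally uniformly, and ${\cal K}_n(x,r;x,r)\le Ce^{-3r}$ for $r\ge0$, bounded $x$ and large $n$. In particular the point processes $\{a^{(n)}_k(x)\}$ converge to $\{a_k(x)\}$, jointly for finitely many $x$.
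\end{lemma}

\begin{pf}
Let $\Omega(v)=\ln(1+v)-v+v^2/2$. The Gaussian factors in (\ref{KN}) allow us to deform its contours into those of (\ref{Kext}). Then ${\cal K}_n$ is given by (\ref{Kext}) with $tz^3/6$ replaced by $\sum_j\Omega(z/b_j)$, and similarly for $w$. This sum tends to $tz^3/6$ locally uniformly. Moreover,
\[
\frac{d}{d\rho}\re\Omega(\rho e^{i\theta})=\rho^2\,\frac{\cos3\theta+\rho\cos2\theta}{|1+\rho e^{i\theta}|^2}.
\]
Both cosines are negative for $\theta=\pi/3$ and positive for $\theta=4\pi/5$. Hence the real part of the sum is at most $-c|z|^2\min(|z|,b)$ on the $z$ rays, and at least $c|w|^2\min(|w|,b)$ on the $w$ rays. Dominated convergence applies. The bound on the diagonal follows from $\re(z-w)\ge3$.
\end{pf}

To pass from finitely many points to integrals we use a standard fact (cf.\ \cite{CK}).

\begin{lemma}
\label{sample}
Let $f$ be a finite measure on $\R$. Let $W_n(x)$ and $W(x)$ be measurable vector processes with nonnegative components. Suppose that $W_n\Rightarrow W$ in finite-dimensional distributions and $\int\E W_n\,df\to\int\E W\,df<\infty$. Then $\int W_n\,df\Rightarrow\int W\,df$, jointly with the values at finitely many points.
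\end{lemma}

\begin{pf}
Truncate the components at a level $c$. The hypotheses give $\int\E(W_n-c)_+\,df\to\int\E(W-c)_+\,df$, which is small for large $c$. Replace the truncated integral by an average over $k$ independent points sampled from the normalized $f$. The $L^2$ error is $O(c/\sqrt k)$ uniformly in $n$, and for fixed $k$ the averages converge in law.
\end{pf}

\subsection{The matrix model}

Let $N=nK$, and divide $N\times N$ matrices into blocks of size $K\times K$. Let $\beta(s)$ be block lower triangular, with independent complex Brownian entries. We take $|d\beta_{ij}|^2=ds/2$ in the diagonal blocks and $|d\beta_{ij}|^2=ds$ below them, so that $H=\beta+\beta^*$ is a Hermitian Brownian motion. Define $M$ by $dM=d\beta\,M$, $M(0)=1$, and put $X=M^*M$. Let $\Pi_k$ be the projection on the last $k$ blocks. On the $l$-th block the diagonal matrix $d\beta^*d\beta/ds$ equals $K/2+(n-l)K$. Therefore
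\begin{equation}
\label{dX}
dX=M^*dH\,M+\frac N2X\,ds+M^*\Bigl[\frac{(n-1)K}2-K\sum_{k<n}\Pi_k\Bigr]M\,ds,
\qquad dX_{ij}\,dX_{kl}=X_{il}X_{kj}\,ds .
\end{equation}
Let $\Prob^0$ be the law of the diffusion with the same covariance and starting point, and with the drift $\frac N2X$ only. It corresponds to a single block of size $N$. Its generator is invariant under $X\mapsto OXO^*$ for all invertible $O$.

\begin{lemma}
\label{dyson}
For functionals of the path on $[0,s]$ which are invariant under unitary conjugation,
\begin{equation}
\label{tilt}
\E[\,\cdot\,]=\E^0[\,\cdot\;\varphi(X(s))].
\end{equation}
Here $\varphi$ is smooth, positive and unitarily invariant, and it is bounded, together with each derivative, by a polynomial in $\|X\|$ and $\|X^{-1}\|$. The logarithms of the eigenvalues of $X$ form Dyson's Brownian motion with the drifts $\frac{K+1}2-j$, $j=1,\dots,K$, each repeated $n$ times.
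\end{lemma}

\begin{pf}
Let $X_{[k]}$ be the corner of $X$ formed by the last $k$ blocks, and
\[
h(X)=(\det X)^{(n-1)K/2}\prod_{k<n}(\det X_{[k]})^{-K}.
\]
By It\^o's formula, under $\Prob^0$ the processes $\ln\det X_{[k]}$ have constant drifts and constant covariations. So $e^{-cs}h(X(s))$ is a martingale for some $c$. Also
\[
d\langle X,\ln\det X_{[k]}\rangle=X\Pi_kX_{[k]}^{-1}\Pi_kX\,ds=M^*\Pi_kM\,ds
\]
for any block lower triangular $M$ with $M^*M=X$. By Girsanov's theorem this martingale turns $\Prob^0$ into the law of (\ref{dX}). As $\Prob^0$ is unitarily invariant, (\ref{tilt}) holds with $\varphi(X)=e^{-cs}\int h(UXU^*)\,dU$.

Let $d_i$ be the ratio of the trailing principal minors of orders $i$ and $i-1$, and let $\rho_i=\frac{N+1}2-i$. Then $h=\prod_id_i^{\,\nu_i-\rho_i}$, where $\nu_i=\frac{K+1}2-j$ for $i=(k-1)K+j$. The Gelfand-Naimark formula \cite{Helg} says that the unitary average of this product is proportional to
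\[
\frac{\det[e^{\nu_j\Lambda_i}]}{\prod_{i<j}(\nu_i-\nu_j)\,\det[e^{\rho_j\Lambda_i}]},
\]
where $e^{\Lambda_i}$ are the eigenvalues of $X$, and coinciding $\nu_j$ are understood as a limit. Under $\Prob^0$ the $\Lambda_i$ form Dyson's motion with the drifts $\rho_i$ \cite{JO}. Up to normalization, the displayed ratio is the density which changes these drifts into $\nu_i$.
\end{pf}

Below, $\xi\in\mathbb C^N$ is a standard complex Gaussian vector independent of $X$.

\begin{lemma}
\label{approx}
Fix $t>0$. There is a sequence $K=K_n$ for which the matrices
\begin{equation}
\label{Xn}
X_n(x)=\frac{e^{-(K-1)s/2}}{K^n\,C_n(x)}\,X(s),\qquad s=\sqrt{tn}+x,\qquad
C_n(x)=(t/n)^{n/2}\,e^{\,n+s/2+x\sqrt{n/t}},
\end{equation}
have the following properties. For every finite measure $f$ of compact support and every Borel set $A$,
\begin{align}
\label{convZ}
\int\bigl({\bf 1}_A\,\xi^*X_n\xi,\ \xi^*X_n\xi\bigr)\,df&\;\Rightarrow\;\int\bigl({\bf 1}_AZ(x),\ Z(x)\bigr)\,df,\\
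\label{convS}
\int\bigl({\bf 1}_A\tr X_n,\ \tr X_n,\ \tr X_n^2\bigr)\,df&\;\Rightarrow\;\int\Bigl({\bf 1}_AS(x),\ S(x),\ \sum_ke^{2a_k(x)}\Bigr)\,df .
\end{align}
\end{lemma}

\begin{pf}
Let $\eta_l$ be the squared norm of the $l$-th block of $M\xi$, and $\sigma_l=\eta_1+\dots+\eta_l$. Then $\xi^*X\xi=\sigma_n$, and
\begin{equation}
\label{eta}
d\eta_l=\eta_l\,dB_l+\sqrt{2\eta_l\sigma_{l-1}}\,d\tilde B_l+K\bigl(\tfrac12\eta_l+\sigma_{l-1}\bigr)ds
\end{equation}
with independent standard Brownian motions $B_l,\tilde B_l$. The variables $\zeta_l=K^{-l}e^{-Ks/2}\eta_l$ obey
\[
d\zeta_l=\zeta_l\,dB_l+\theta_l\,ds+\sqrt{2\zeta_l\theta_l/K}\,d\tilde B_l,\qquad\theta_l=\sum_{k<l}K^{k+1-l}\zeta_k ,
\]
and $\zeta_l(0)\to\delta_{l1}$ in $L^2$ as $K\to\infty$. The coefficients grow at most linearly, uniformly in $K$. By Gronwall's inequality, $\zeta_l$ converges in $L^2$, uniformly for bounded $s$, to the solution of $dQ_l=Q_l\,dB_l+Q_{l-1}\,ds$ with $Q_l(0)=\delta_{l1}$.

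Now $e^{s/2}Q_n(s)$ is the partition function of the O'Connell-Yor polymer with $n$ levels. By \cite[Corollary 1.6]{Nica}, the finite-dimensional distributions of $e^{s/2}Q_n(s)/C_n(x)$ converge to those of $Z(x)$. Since $\E Q_n(s)=s^{n-1}/(n-1)!$, its mean tends to $g_t(x)$ locally uniformly. Choose $K_n\ge n^2$ so large that this process is within $1/n$ of $\xi^*X_n(x)\xi$ in $L^1$, for every $x$ with $0\le s\le n$. Lemma \ref{sample} gives (\ref{convZ}). We also get
\begin{equation}
\label{mean}
\E\tr X_n(x)=\E\,\xi^*X_n(x)\xi\to g_t(x)\quad\mbox{locally uniformly.}
\end{equation}

For (\ref{convS}), apply Lemma \ref{edge} to the numbers $b,b+1,\dots,b+K-1$, each repeated $n$ times, with $b$ chosen so that $s_n=\sqrt{tn}$. With $b'=b-\frac12$, the midpoint rule gives
\[
\frac{s_n}n=\frac1{b'}+O\Bigl(\frac1{b^3}+\frac1K\Bigr),\qquad
\frac{r_n}n=\ln\frac K{b'}-\frac1{24b'^2}+O\Bigl(\frac1{b^4}+\frac bK\Bigr).
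\]
Hence $b'=\sqrt{n/t}\,(1+O(1/n))$ and $\sum_jb_j^{-3}\to t/2$. By Lemma \ref{dyson}, the logarithms of the eigenvalues of $X_n(x)$ are the $a_k^{(n)}(x)$ shifted by
\[
r_n+t/24+bs-n\ln K-\ln C_n(x)=o(1),
\]
locally uniformly in $x$. By (\ref{mean}) and Scheff\'e's lemma, $e^r{\cal K}_n(x,r;x,r)$ converges in $L^1(dr)$. By the bound in Lemma \ref{edge} so does $e^{2r}{\cal K}_n(x,r;x,r)$, and its integral is locally bounded in $x$, uniformly in $n$. Thus the points outside a large interval contribute little to $\tr X_n$ and $\tr X_n^2$. These two processes therefore converge in finite-dimensional distributions, and Lemma \ref{sample} applies again.
\end{pf}

\subsection{Quadratic forms and traces}

For a positive definite matrix $Y$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, define its rank defect by
\begin{equation}
\varepsilon(Y)=1-\lambda_1/\tr Y .
\end{equation}

\begin{lemma}
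\label{form}
Let $0\le Y'\le Y$ be fixed matrices with $Y$ positive definite. Put $v=\tr Y'/\tr Y$ and $w=\E[\xi^*Y'\xi/\xi^*Y\xi]$. Then
\begin{equation}
v/2\le w\le\chi(v),\qquad|w-v|\le\chi(\varepsilon(Y)).
\end{equation}
\end{lemma}

\begin{pf}
Take $Y$ diagonal, with $\tr Y=1$. The off-diagonal entries of $Y'$ do not contribute, since the phases of the $\xi_k$ are uniform. The $|\xi_k|^2$ are independent exponential variables, so
\[
w=\sum_kY'_{kk}\,m_k,\qquad m_k=\int_0^\infty\frac{ds}{(1+s\lambda_k)\prod_j(1+s\lambda_j)} .
\]
The denominator is at most $e^{2s}$. This gives $m_k\ge1/2$ and $w\ge v/2$.

The $m_k$ increase with $k$, and $\sum_k\lambda_km_k=1$. Hence $m_1\le1$. Since $\sum_{i<j}\lambda_i\lambda_j\ge\varepsilon/2$, the product is at least $1+s+\varepsilon s^2/2$. Splitting the integral at $s=2/\varepsilon$, we get $m_k\le\ln(1+2/\varepsilon)+1\le3-\ln\varepsilon$. The number $v'=\sum_{k\ge2}Y'_{kk}$ is at most $\varepsilon$, so $w\le Y'_{11}+\chi(v')$. As $\chi'\ge1$ and $v=Y'_{11}+v'$, this gives both $w\le\chi(v)$ and $w-v\le\chi(\varepsilon)$. Replacing $Y'$ by $Y-Y'$ gives $v-w\le\chi(\varepsilon)$.
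\end{pf}

Introduce the probability measure and the number
\begin{equation}
\label{qbar}
\bar q_t(A)=\E\Bigl[\frac1S\int_AS(x)\,dx\Bigr],\qquad
\Delta_t=\limsup_{\ell\to\infty}\,\limsup_{n\to\infty}\;\E\,\varepsilon\Bigl(\int_{-\ell}^\ell X_n(x)\,dx\Bigr).
\end{equation}

\begin{proposition}
\label{compare}
For all $t>0$, $u>0$ and Borel sets $A$,
\begin{equation}
\label{cmp1}
\tfrac12\,\bar q_t(A)\le p_t(A)\le\chi(\bar q_t(A)),\qquad|p_t(A)-\bar q_t(A)|\le\chi(\Delta_t),
\end{equation}
\begin{equation}
\label{cmp2}
\E\,e^{-uS}\le\E\,e^{-uZ}\le\E\,\frac1{1+uS}\le\E\,e^{-uZ}+\Delta_t .
\end{equation}
\end{proposition}

\begin{pf}
Let $Y$ and $Y'$ be the integrals of $X_n$ over $[-\ell,\ell]$ and over $A\cap[-\ell,\ell]$. Apply Lemma \ref{form} conditionally on $X_n$, and average using the concavity of $\chi$. Let $n\to\infty$ by Lemma \ref{approx}, and then $\ell\to\infty$. All ratios are bounded and their limiting denominators are positive, so (\ref{cmp1}) follows.

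The average of $e^{-u\xi^*Y\xi}$ over $\xi$ is $\prod_k(1+u\lambda_k)^{-1}$. With $\tau=\tr Y$, this lies between $e^{-u\tau}$ and $(1+u\tau)^{-1}$. It is also at least $e^{-u\tau\varepsilon}(1+u\tau)^{-1}\ge(1+u\tau)^{-1}-\varepsilon$. The same two limits give (\ref{cmp2}).
\end{pf}

\section{Free energy and endpoint distribution functions}

We now compute the free fermion averages which appear in Proposition \ref{compare}, and one more which is needed in Section IV.

\begin{proposition}
\label{det}
Let $u=\frac12e^{t/24-m}$, and let $\partial_t$ denote the derivative at fixed $u$. Then
\begin{equation}
\label{three}
\mbox{\rm(a)}\ \ \E\,e^{-uS}=D(m),\qquad
\mbox{\rm(b)}\ \ u\,\E\bigl[S(x)e^{-uS}\bigr]=j_t(x,m),\qquad
\mbox{\rm(c)}\ \ u^2\,\E\bigl[Ie^{-uS}\bigr]\le2\,\partial_tD .
\end{equation}
The integrand in eq.~(\ref{Dj}) is nonnegative.
\end{proposition}

Integrating (b) over $m$, that is over $du/u$, gives $q_t=\bar q_t$. Also $\E(1+uS)^{-1}=\int_0^\infty e^{-s}\,\E e^{-suS}ds$. So Propositions \ref{compare} and \ref{det} prove Theorem \ref{T1}(i) and eq.~(\ref{main3}). The rest of this section proves Proposition \ref{det}. Throughout it $t,m,x$ are fixed, and constants may depend on them.

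\subsection{A finite determinant}

Take Dyson's motion of $n$ particles with the common drift $-\alpha$, where $\alpha=(2n/t)^{1/3}$. Lemma \ref{edge} applies, with $s_n=n/\alpha^2$ and $r_n=n/\alpha$. Define $S_n$ and $I_n$ as in (\ref{ak}), using $a_k^{(n)}(x)$ for $x>-s_n$. Take $K=1$ in (\ref{eta}), average, and apply the Laplace transform in $s$. This gives
\[
\E\int_0^\infty\sum_ke^{\Lambda_k(s)}ds=\Bigl(\frac{\alpha+1/2}{\alpha-1/2}\Bigr)^n-1=e^{r_n+t/24+o(1)} .
\]
Hence $\E S_n\to1=\E S$, and by Scheff\'e's lemma $e^r{\cal K}_n(x,r;x,r)$ converges in $L^1(dx\,dr)$. Cutting off to a compact set of $(x,r)$ and using Lemma \ref{sample}, we get $S_n\Rightarrow S$. The convergence is joint with the points at a fixed $x$, and with compactly supported truncations of $I_n$.

Put $L=n/\alpha+m$ and $y_k=\Lambda_k-L=a_k^{(n)}+\ln2u$. For a path $y(s)$ consider the weight
\[
{\cal W}[y]=\bigl[1+\nu\,\theta(y(s_*))\bigr]\exp\Bigl\{-\int_0^\infty U(y(s))\,ds\Bigr\},\qquad U(y)=\tfrac12\bigl(e^y+\mu e^{2y}\bigr).
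\]
Here $s_*=s_n+x$, $\mu\ge0$, $-1<\nu\le0$, and $0\le\theta\le1$ is continuous with compact support. Then
\begin{equation}
\label{prodW}
\prod_k{\cal W}[y_k]=e^{-uS_n-2\mu u^2I_n}\prod_k\bigl[1+\nu\,\theta(a_k^{(n)}(x)+\ln2u)\bigr].
\end{equation}
Let ${\cal W}_s$ be the weight with the integral stopped at time $s>s_*$. For a standard Brownian motion $y(\cdot)$ started at $y$, define
\[
\phi_z(y)=\lim_{s\to\infty}e^{-sz^2/2}\,\E\bigl[e^{-zy(s)}\,{\cal W}_s\bigr].
\]
For $\nu=0$, the $s$-derivative of the expression under the limit is $-e^{-sz^2/2}\,\E[U(y(s))e^{-zy(s)}{\cal W}_s]$. When $\alpha>1$ this decays exponentially, uniformly for complex $z$ near $\alpha$ and bounded $y$ with $|\im y|<\pi/4$. So the limit exists together with all derivatives in $z$ and $y$.

Let $P_s$ be the kernel of $\exp[s(\frac12\partial_y^2-\frac12e^y)]$. Dufresne's identity \cite{Duf} says that $\frac12\int_0^\infty e^{B(s)-zs}ds$ is the reciprocal of a Gamma variable with parameter $2z$. Together with
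\begin{equation}
\label{psiint}
\psi_z(y)=\frac{e^{-zy}}{\Gamma(2z)}\int_0^\infty v^{2z-1}e^{-v-e^y/v}\,dv
\end{equation}
and the Markov property, it gives for $\mu=0$
\begin{equation}
\label{phi}
\phi_z(y)=\psi_z(y)+\nu\,e^{-s_*z^2/2}\int P_{s_*}(y,r)\,\theta(r)\,\psi_z(r)\,dr .
\end{equation}

Our Dyson motion is the Doob transform of nonintersecting Brownian motions by $\det[\partial_z^ie^{-zy_j}]_{z=\alpha}$. For distinct starting points $y_j$, the Karlin-McGregor formula and the Andr\'eief identity give
\[
\E\prod_k{\cal W}[y_k]=\det[\partial_z^i\phi_z(y_j)]\big/\det[\partial_z^ie^{-zy_j}]\quad\mbox{at }z=\alpha .
\]
Let all $y_j\to-L$, first at finite $s$, and make triangular operations on rows and columns. The result is
\begin{equation}
\label{A}
\E\prod_k{\cal W}[y_k]=\det A[\phi],\qquad
A[\phi]_{ij}=\oint\frac{dz}{2\pi i}\,\frac{\varrho^{\,i-j}\,e^{-zL}}{(\alpha-z)^{i+1}}\,(\alpha+\partial_y)^j\phi_z(y)\Big|_{y=-L},\quad0\le i,j<n .
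\end{equation}
The contour goes clockwise around $\alpha$, and $\varrho>0$ is arbitrary. The normalization is correct because $A[e^{-zy}]$ is the unit matrix.

\subsection{Proof of (a)}

The function $\psi_z$ is entire in $z$, and
\begin{equation}
\label{series}
\psi_z={\cal I}_{-z}-R(z)\,{\cal I}_z,\qquad{\cal I}_z(y)=\sum_{k\ge0}\frac{e^{(z+k)y}}{k!\,(1+2z)_k}.
\end{equation}
In (\ref{A}) we take the circle $|z-\alpha|=\varrho=\alpha-\delta$. We choose $\delta\in[\frac18,\frac38]$ so that the circle stays at distance at least $\frac18$ from $\frac12\mathbb Z$, and pass to a subsequence along which $\delta$ converges. On this circle $|(1-2z)_k|\ge1/16$ and $|(1+2z)_k|\ge1$. The reflection formula gives $|R(z)|\le Ce^{C|z|}$.

The term $k=0$ of ${\cal I}_{-z}$ gives $\delta_{ij}$. For the other terms we use
\begin{equation}
\label{small}
(1+k/\varrho)^ne^{-kL}\le\bigl[(1+1/\varrho)^ne^{-L}\bigr]^k\le\bigl(Ce^{-t\alpha/16}\bigr)^k,
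\end{equation}
which holds since $n\ln(1+1/\varrho)-L=-(\frac12-\delta)\,n/\alpha^2+O(1)$ and $n/\alpha^2=t\alpha/2$. By (\ref{small}), the terms $k\ge1$ of ${\cal I}_{-z}$ contribute $O(e^{-t\alpha/16})$ to every entry. The terms $k\ge1$ of ${\cal I}_z$ multiply its leading term by $1+O(e^{-t\alpha/16})$. Writing $i=n-\alpha\omega$ and $j=n-\alpha\omega'$, we obtain
\begin{equation}
\label{Aij}
A[\psi]_{ij}=\delta_{ij}-\oint\frac{dz}{2\pi i}\,\frac{R(z)e^{-2zm}}{\alpha-z}\,E_n(z)
\Bigl(\frac{\alpha-z}\varrho\Bigr)^{\alpha\omega}\Bigl(\frac\varrho{\alpha+z}\Bigr)^{\alpha\omega'}\bigl(1+o(1)\bigr)+O(e^{-t\alpha/16}),
\end{equation}
with uniform error terms. Here $E_n(z)=e^{-2nz/\alpha}\bigl(\frac{\alpha+z}{\alpha-z}\bigr)^n\to e^{tz^3/3}$.

On the circle $|\alpha+z|^2=\varrho^2+4\alpha\re z\ge(\alpha+\delta)^2$ and $|z-\delta|^2=2\varrho\,(\re z-\delta)$. Thus $\ln|E_n|$ is a function of $\re z$. It is bounded at $\re z=\delta$, and its derivative is at most $2n[\alpha(\alpha+\delta)^{-2}-\alpha^{-1}]\le-c\alpha$. Consequently
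\[
|E_n(z)|\le Ce^{-c|z-\delta|^2},\qquad\bigl|\varrho/(\alpha+z)\bigr|^{\alpha\omega'}\le e^{-\omega'/4}.
\]
By dominated convergence, $\alpha(\delta_{ij}-A[\psi]_{ij})\to e^{\delta(\omega-\omega')}B(\omega+\omega'+2m)$. Moreover
\begin{equation}
\label{cols}
|A[\psi]_{ij}-\delta_{ij}|\le c_j=C\alpha^{-1}e^{-\omega'/4}+Ce^{-t\alpha/16},\qquad\sum_jc_j\le C,
\end{equation}
and the second terms of the $c_j$ sum to $o(1)$. By Hadamard's inequality, the principal minors of order $k$ of $A[\psi]-1$ sum in absolute value to at most $k^{k/2}C^k/k!$. For fixed $k$ their sum is a convergent Riemann sum, from which the factor $e^{\delta(\omega-\omega')}$ cancels. Hence $\det A[\psi]\to D(m)$. Together with (\ref{prodW}) and (\ref{A}) at $\mu=\nu=0$, this proves (a).

\subsection{Proof of (b)}

The functions ${\cal I}_z$ and $\psi_z$ solve $\phi''=(e^y+z^2)\phi$. For $\re z>0$ they decay at $-\infty$ and $+\infty$ respectively, and ${\cal I}_z'\psi_z-{\cal I}_z\psi_z'=2z$. Inverting the resolvent, we get for $y<r$ and any $c_0>0$
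\[
P_s(y,r)=\int_{\re z=c_0}\frac{dz}{2\pi i}\,e^{sz^2/2}\,{\cal I}_z(y)\,\psi_z(r).
\]
We insert this into (\ref{phi}) and (\ref{A}), and treat ${\cal I}_z$ by (\ref{small}) as before. This gives
\[
A[\phi]_{ij}=A[\psi]_{ij}+\frac\nu\alpha\Bigl(\frac\varrho\alpha\Bigr)^{i-j}\int\theta(r)\,G_\omega(r)\,F_{\omega'}(r)\,dr,
\]
where, with $\Omega$ as in Lemma \ref{edge},
\begin{align*}
F_{\omega'}(r)&=\int_{\re z=c_0}\frac{dz}{2\pi i}\,e^{n\Omega(z/\alpha)+xz^2/2-zm}\,(1+z/\alpha)^{-\alpha\omega'}\,\psi_z(r)\,\bigl(1+o(1)\bigr),\\
G_\omega(r)&=\oint_{|z-\alpha|=\alpha-c_0}\frac{dz}{2\pi i}\,e^{-n\Omega(-z/\alpha)-xz^2/2-zm}\,(1-z/\alpha)^{\alpha\omega-1}\,\psi_z(r).
\end{align*}
Take $c_0=2+2|x|/t$. On the vertical line, the inequality $\ln(1+v)\le v$ gives
\[
n\re\Omega(z/\alpha)\le C-\tfrac12\,tc_0\,(1+o(1))\,(\im z)^2 .
\]
On the circle write $1-z/\alpha=\rho e^{i\gamma}$, where $\rho=1-c_0/\alpha$, and put $\kappa=1-\cos\gamma$. Then $|z-c_0|^2=2\alpha^2\rho^2\kappa$, and
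\[
n\re\Omega(-z/\alpha)=n\bigl[\Omega(\rho-1)+2\rho(1-\rho)\kappa+\rho^2\kappa^2\bigr]\ge-C+\tfrac12\,tc_0\,|z-c_0|^2 .
\]
By (\ref{psiint}), $|\psi_z(r)|\le Ce^{C|z|}$ on both contours for bounded $r$. Since $tc_0>2|x|$, the two Gaussian bounds dominate all other factors. Therefore
\[
F_{\omega'}(r)\to\Psi_{x,r}(\omega'+m),\qquad G_\omega(r)\to\Psi_{-x,r}(\omega+m),\qquad|F_{\omega'}|\le Ce^{-\omega'},\qquad|G_\omega|\le Ce^{-2\omega}.
\]
The factor $(\varrho/\alpha)^{i-j}$ is at most $e^\omega$ and tends to $e^{\delta(\omega-\omega')}$. So a bound of the form (\ref{cols}) holds for $A[\phi]$, and the argument for (a) yields
\[
\E\Bigl[e^{-uS}\prod_k\bigl(1+\nu\,\theta(a_k(x)+\ln2u)\bigr)\Bigr]
=\det\Bigl(1-\hat B_m+\nu\int\theta(r)\,\Psi_{-x,r}\otimes\Psi_{x,r}\,dr\Bigr).
\]
By (a), $D(m)>0$. Differentiating at $\nu=0$, we find
\[
\E\Bigl[e^{-uS}\sum_k\theta(a_k(x)+\ln2u)\Bigr]=D(m)\int\theta(r)\,\bigl\langle\Psi_{x,r},(1-\hat B_m)^{-1}\Psi_{-x,r}\bigr\rangle\,dr .
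\]
The scalar product is continuous in $r$, so it is nonnegative. By linearity and monotone convergence we may take $\theta(r)=e^r/2$, which gives (b).

\subsection{Proof of (c)}

Let $\nu=0$ and $\dot\phi_z=\partial_\mu\phi_z|_{\mu=0}$. For real $z>1$ the definition of $\phi_z$ gives $|\dot\phi_z(y)|\le Ce^{(2-z)y}$ and
\[
(\partial_y^2-e^y-z^2)\,\dot\phi_z=e^{2y}\psi_z .
\]
No nonzero solution of the homogeneous equation obeys this bound. Substitution then shows that
\begin{equation}
\label{phidot}
\dot\phi_z=\frac{1-4z^2}6\,(\partial_y+z)\psi_z+\frac{e^y}3\Bigl(\partial_y-\frac12\Bigr)\psi_z .
\end{equation}
By Duhamel's formula, $(\phi_z-\psi_z)/\mu$ is bounded in a complex neighbourhood of $(z,y)=(\alpha,-L)$. Hence (\ref{A}) can be differentiated at $\mu=0$:
\[
-2u^2\,\E\bigl[I_ne^{-uS_n}\bigr]=\partial_\mu\det\bigl(A[\psi]+\mu A[\dot\phi]\bigr)\big|_{\mu=0}.
\]

Insert (\ref{series}) into (\ref{phidot}). The term $e^{-zy}$ disappears, and the coefficient of $e^{zy}$ is $4(z^3/3-z/12)R(z)$. Every other term contains an extra factor $e^{ky}$ with $k\ge1$. Such terms are negligible by (\ref{small}), which absorbs the additional polynomial factors in $z$ and $k$. Since $m=t/24-\ln2u$, multiplication by $z^3/3-z/12$ acts on $B(\omega+\omega'+2m)$ as $\partial_t$. The estimates for (a) show that the determinant converges locally uniformly in $\mu\in\mathbb C$, and that its derivative at zero tends to $-4\,\partial_tD$. Finally, truncation of $I_n$ gives $\E[Ie^{-uS}]\le\liminf_n\E[I_ne^{-uS_n}]$. This proves (c) and completes the proof of Proposition \ref{det}.

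\section{The cubic identity}

It remains to bound $\Delta_t$. The spectrum of $\int X_n\,dx$ depends on the eigenvectors of the $X_n(x)$, so it is not a free fermion quantity. For a uniform weight $dx$, however, the trace of its cube can be expressed through the eigenvalues alone, up to a boundary term of definite sign.

\begin{proposition}
\label{ward}
Let $0<\ell<\sqrt{tn}$, and put
\[
Y=\int_{-\ell}^\ell X_n\,dx,\qquad\tau=\tr Y,\qquad{\cal J}=\int_{-\ell}^\ell\tr X_n^2\,dx,\qquad X_\pm=X_n(\pm\ell).
\]
Let $G$ be a smooth function on $[0,\infty)$, bounded together with its derivatives. Then
\begin{equation}
\label{cubic}
\E\Bigl[\tfrac13\,G'(\tau)\tr Y^3\Bigr]=\E\Bigl[G(\tau)\Bigl(4{\cal J}-\tau^2-2\tr\bigl[Y(X_++X_-)\bigr]\Bigr)\Bigr].
\end{equation}
\end{proposition}

\begin{pf}
Write $X_x$ for $X_n(x)$, and $Y_x=\int_{-\ell}^xX_{x'}\,dx'$. By (\ref{tilt}) we may work under $\Prob^0$, with an invariant weight which we again denote $\varphi(X_+)$. Under $\Prob^0$ the process has the covariance (\ref{dX}) and a drift $cX$, with a scalar $c$. The suprema of $\|X_x^{\pm1}\|$ on $[-\ell,\ell]$ have all moments.

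We first derive an integration by parts formula. Let $F(X_+,Y)$ be smooth, with derivatives polynomially bounded in $\|X_+^{\pm1}\|$ and $\|Y\|$. Let $C_x$ be a continuous adapted Hermitian process whose supremum has all moments. Consider the martingale $\E^0[F\,|\,X_x,Y_x]$. By (\ref{dX}), its covariation with $2\tr(C_x\,dX_x)$ is its derivative with respect to $X_x$ in the direction $2X_xC_xX_x$. This direction is generated by $X\mapsto OXO^*$ with $O=1+\epsilon X_xC_x$. Since the generator is invariant, the same derivative is obtained by applying this map to the whole path after $x$. Integrating over $x$ and using the It\^o isometry, we get
\begin{equation}
\label{ibp}
\E^0[\delta F]=2\,\E^0\Bigl[F\int_{-\ell}^\ell\tr C_x\,(dX_x-cX_x\,dx)\Bigr].
\end{equation}
Here $\delta F$ is the first variation of $F$ under
\[
\delta X_x={\cal A}_xX_x+X_x{\cal A}_x^*,\qquad{\cal A}_x=\int_{-\ell}^xX_{x'}C_{x'}\,dx' .
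\]
As $\varphi$ is unitarily invariant, its gradient commutes with $X_+$. So $\delta\ln\varphi=\tr J({\cal A}_\ell+{\cal A}_\ell^*)$, where $J=X_+\nabla\ln\varphi(X_+)$. We apply (\ref{ibp}) twice.

First take $C_x=Y_x$ and $F=\varphi\,G(\tau)$. Then ${\cal A}_x+{\cal A}_x^*=Y_x^2$, and $\delta\tau=\int\tr(Y_x^2X_x)\,dx=\frac13\tr Y^3$. Also $\int\tr Y_x\,dX_x=\tr YX_+-{\cal J}$ and $2\int\tr Y_xX_x\,dx=\tr Y^2$. Hence
\begin{equation}
\label{W1}
\E\Bigl[G\tr\bigl[(J+c)Y^2\bigr]+\tfrac13\,G'\tr Y^3\Bigr]=2\,\E\bigl[G\,(\tr YX_+-{\cal J})\bigr].
\end{equation}

Next take a constant matrix $C$ and $F=\varphi\,G(\tau)\tr CY$. Then ${\cal A}_x=Y_xC$ and $\delta Y=YCY$. Sum over an orthonormal basis of Hermitian matrices $C$, using
\[
\sum_C\tr(CP)\tr(CQ)=\tr PQ,\qquad\sum_C\tr(CYCY)=\tau^2 .
\]
The summed expression is unitarily invariant, and we find
\begin{equation}
\label{W2}
\E\Bigl[2G\tr\bigl[(J+c)Y^2\bigr]+G'\tr Y^3+G\,\tau^2\Bigr]=2\,\E\bigl[G\tr Y(X_+-X_-)\bigr].
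\end{equation}
Subtracting twice (\ref{W1}) from (\ref{W2}) removes $J$ and $c$, and leaves (\ref{cubic}).
\end{pf}

The second variation in this proof is the infinitesimal form of the map $Y_x\mapsto(Y_x^{-1}-\epsilon C)^{-1}$, which is familiar from the theory of exponential functionals \cite{DMY,RV}. Its role is to cancel the unknown boundary term of the first variation.

\begin{proposition}
\label{rank}
For all $t>0$ one has $\Delta_t\le6\,\bigl(\E[I/S^2]-\frac1{12}\bigr)$. For $t\ge2$ one has $\Delta_t\le Ct^{-2/3}$.
\end{proposition}

\begin{pf}
Take $G(\tau)=(\tau+\delta)^{-2}$ with $\delta>0$ in (\ref{cubic}), and use $\tr YX_\pm\ge0$. Since $\varepsilon(Y)\le1-\tr Y^3/\tau^3$, we get
\[
\E\,\varepsilon(Y)\le1-\E\,\frac{\tr Y^3}{(\tau+\delta)^3}\le1-\frac32\,\E\,\frac{\tau^2-4{\cal J}}{(\tau+\delta)^2}.
\]
Let $n\to\infty$ by (\ref{convS}). The mean of ${\cal J}$ converges as well, as shown in the proof of Lemma \ref{approx}, so ${\cal J}$ is uniformly integrable. Then let $\ell\to\infty$, using $\E I<\infty$, and finally $\delta\to0$. This proves the first claim.

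For the second claim, realize all values of $t$ on one Airy line ensemble. By (\ref{ak}),
\[
S=2T^2\,e^{-t/24+\Phi(T)},\qquad\Phi(T)=\ln\int\sum_ke^{T{\cal P}_k(y)}\,dy .
\]
For every $T>0$ we have $\E e^{\Phi(T)}<\infty$ and $\Phi(T)\ge T\int_0^1{\cal P}_1\,dy$. Hence $\E|\Phi(T)|<\infty$. The function $\Phi$ is convex, so the supremum of $|\Phi'|$ on any compact subset of $(0,\infty)$ is integrable. We may therefore differentiate $D=\E e^{-uS}$ under the average and use Fubini's theorem. Proposition \ref{det}(c) gives
\[
\E\,\frac I{S^2}=\int_0^\infty u\,\E\bigl[Ie^{-uS}\bigr]du\le2\int_0^\infty\frac{du}u\,\partial_tD
=-2\,\E\,\partial_t\ln S=\frac1{12}-\frac2{3t}\bigl(2+T\,\E\Phi'(T)\bigr).
\]
Thus $\Delta_t\le-4T\,\E\Phi'(T)/t$. For $t\ge2$ we have $T\ge1$, and convexity gives $\E\Phi'(T)\ge\E\Phi'(1)$, which is an absolute constant.
\end{pf}

Together with Propositions \ref{compare} and \ref{det}, this completes the proof of Theorem \ref{T2} and of the first bound in (\ref{main2}).

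\section{Thermodynamic limit}

The second bound in (\ref{main2}) follows from the first one and the next statement.

\begin{proposition}
As $t\to\infty$, $\ \sup_A\bigl|q_t(A)-\Prob(2^{1/3}t^{2/3}{\cal T}\in A)\bigr|\le t^{-1+o(1)}$.
\end{proposition}

\begin{pf}
For $|x|<t/4$, both contours in (\ref{Dj}) can be placed in the strip $0<\re z\le\frac14$. By (\ref{psiint}), the integral over $r$ can then be done first. The classical integral of a product of two Macdonald functions gives
\[
\int e^r\,\psi_z(r)\,\psi_{z'}(r)\,dr=4zz'\,{\cal G}(z,z'),\qquad
{\cal G}(z,z')=\frac{\prod_{\pm,\pm}\Gamma(1\pm z\pm z')}{\Gamma(1+2z)\,\Gamma(1+2z')}.
\]
Let $\gamma_E$ be Euler's constant. The quadratic terms in the Taylor series of $\ln R$ and $\ln{\cal G}$ cancel. Using Stirling's formula for large arguments, we get throughout the strip
\begin{equation}
\label{RG}
\tilde R\equiv e^{-4\gamma_Ez}R=1+O(|z|^3),\qquad|\tilde R|\le C,\qquad
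\tilde{\cal G}\equiv e^{-2\gamma_E(z+z')}{\cal G}=1+O(|z|^3+|z'|^3).
\end{equation}

Put $z=t^{-1/3}\zeta$, $x=t^{2/3}\hat x$ and $m=2\gamma_E+t^{1/3}\hat m$, and transform $\omega$ in the same way as $m$. The probability density $\hat\jmath_t(\hat x,\hat m)=t\,j_t(x,m)$ becomes
\[
\hat\jmath_t=\partial_\nu\det\bigl(1-{\cal B}_t+\nu{\cal Q}_t\bigr)\big|_{\nu=0},
\]
where the operators act on $L^2(\hat m,\infty)$ and have the kernels
\[
{\cal B}_t=\int\frac{d\zeta}{2\pi i}\,\tilde R\,e^{\zeta^3/3-\zeta(\omega+\omega')},\qquad
{\cal Q}_t=\iint\frac{d\zeta\,d\zeta'}{(2\pi i)^2}\,2\zeta\zeta'\,\tilde{\cal G}\,
e^{(\zeta^3+\zeta'^3)/6+\hat x(\zeta^2-\zeta'^2)/2-\zeta'\omega-\zeta\omega'} .
\]
Define ${\cal B}_\infty$, ${\cal Q}_\infty$ and $\hat\jmath_\infty$ by setting $\tilde R=\tilde{\cal G}=1$.

Consider the region $|\hat x|\le\lambda$, $\hat m\ge-\lambda$, where $\lambda=C_0(\ln t)^{1/3}$. The kernel $e^{-\zeta'\omega-\zeta\omega'}$ has the trace norm $e^{-(c+c')\hat m}/(2\sqrt{cc'})$, where $c=\re\zeta$ and $c'=\re\zeta'$. For ${\cal B}$ take $c=1/\lambda$. For ${\cal Q}$ with $\hat x\ge0$ take $c=1$ and $c'=1+\hat x$, so that $c'^3/6-\hat xc'^2/2$ is bounded above; the case $\hat x<0$ is symmetric. For large $t$, (\ref{RG}) then gives
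\[
\|{\cal B}_t\|_1+\|{\cal B}_\infty\|_1\le C\lambda^{3/2},\qquad\|{\cal B}_t-{\cal B}_\infty\|_1\le C\lambda^3/t,
\]
\[
\|{\cal Q}_t\|_1+\|{\cal Q}_\infty\|_1+t\,\|{\cal Q}_t-{\cal Q}_\infty\|_1\le e^{C\lambda^2-\hat m}.
\]
We use the inequality $|\det(1+P)-\det(1+P')|\le\|P-P'\|_1\,e^{1+\|P\|_1+\|P'\|_1}$ \cite{Simon} and Cauchy's estimate on the circle $|\nu|=e^{\hat m-C\lambda^2}$. They give $|\hat\jmath_t-\hat\jmath_\infty|\le t^{-1}e^{C'\lambda^2-\hat m}$ in the region. The integral of this bound over the region is $t^{-1+o(1)}$.

It remains to identify $\hat\jmath_\infty$ and to control the complement of the region. By Proposition \ref{det}, the distribution function of $\hat m$ under $\hat\jmath_t$ is $\det(1-{\cal B}_t)$. It tends to $\det(1-{\cal B}_\infty)=F_1(2\hat m)$, since ${\cal B}_\infty$ has the kernel $\Ai(\omega+\omega')$ \cite{FS}. By (\ref{qbar}), the law of $2^{-1/3}\hat x$ is the average of the probability measure proportional to $\sum_ke^{T{\cal P}_k(y)}dy$. Almost surely ${\cal P}_1$ is continuous, and its supremum outside any neighbourhood of ${\cal T}$ is smaller than ${\cal P}_1({\cal T})$ \cite{CH}. Since also $\Phi(1)<\infty$, this measure concentrates at ${\cal T}$ as $T\to\infty$.

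The densities $\hat\jmath_t$ are therefore tight, and they converge locally uniformly. So $\hat\jmath_\infty$ is a probability density, whose marginals are the law of $2^{1/3}{\cal T}$ and $F_1(2\,\cdot)$. Both $\Prob(|{\cal T}|>y)$ and $F_1(-y)$ are at most $Ce^{-cy^3}$ \cite{QR,BBD}. For large $C_0$, the mass of $\hat\jmath_\infty$ outside the region is thus at most $1/t$. We conclude that
\[
\iint|\hat\jmath_t-\hat\jmath_\infty|=2\iint(\hat\jmath_\infty-\hat\jmath_t)_+\le t^{-1+o(1)},
\]
and integration over $\hat m$ finishes the proof.
\end{pf}

\section{Conclusions}

We have shown that the explicit density (\ref{q}) controls the averaged endpoint law of the continuum polymer at every time and on every set, within a factor $2$ from below and a logarithmic factor from above. We have also shown that this law reaches its universal limit in total variation, with an error $O(t^{-2/3}\ln t)$.

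The argument has three steps. The partition function is approximated by a quadratic form of a random matrix, and the form is compared with the trace, eqs.~(\ref{cmp1}) and (\ref{cmp2}). The trace is a free fermion problem with an exponential wall, whose reflection coefficient $R(z)$ deforms the GOE kernel, eq.~(\ref{three}). Finally, the cubic identity (\ref{cubic}) bounds the error of the comparison by the excess of the averaged overlap $\E[I/S^2]$ over $1/12$. The extensive part $t/24$ of the free energy accounts exactly for this $1/12$. What remains is bounded by the time derivative of the fluctuating part, which is of order $t^{1/3}$, and this is the origin of the exponent $2/3$. The last step relies on the free boundary condition.

Two questions remain open. We have no exact formula for $p_t$ itself, which would have to retain the factors coupling different clusters in \cite{Dot}. Also, $q_t$ approaches the limit at the rate $t^{-1+o(1)}$, and we do not know whether $p_t$ does the same.

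\end{document}
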